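# Grouped Bandelet Bases for Images with Besov Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallat and Peyré approximate planar, possibly blurred, $C^\alpha$ images with transversal $C^\alpha$ edges in a best orthogonal bandelet basis, with squared error $O(M^{-\alpha})$ for $M$ parameters. We construct another dictionary of orthogonal bases over wavelet coefficients, also searchable in polynomial time. Its error is $O((M\log M)^{-r})$, with $r=\alpha/(d-1)$, for all $\alpha\ge1$ and all dimensions $d\ge2$. The edges need only be Lipschitz graphs in $B^\alpha_{q,\infty}$ with $q>1/(1+r)$. The pieces they separate need only be bounded and in $B^{rd/2}_{p,\infty}$ with $p>2/(1+r)$. The bound is uniform in the width of a compactly supported $C^{rd/2}$ blur. It is proved for periodic images and sufficiently smooth wavelets, under a size condition on the set where more than $m$ edges meet, $m$ being a parameter of the dictionary. No family of polynomially many vectors has a better rate. For $\alpha>1$, none reaches even $M^{-r}$ if the condition on $p$ or on $q$ fails. The same bases compress these images at the Kolmogorov rate, with no logarithmic loss.

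## 1 Introduction

An edge produces many large wavelet coefficients, and the regularity of the edge makes them redundant. Mallat and Peyré [18] remove this redundancy with local orthogonal transforms, adapted to the image at each scale. Their main theorem concerns planar images that are $C^\alpha$ away from finitely many transversal $C^\alpha$ curves and may be blurred by an unknown kernel. In the best bandelet basis, $M$ parameters give a squared error $O(M^{-\alpha})$, and $R$ bits give $O(\log(R)^\alpha R^{-\alpha})$.

For images without edges, Hölder regularity is much more than nonlinear approximation needs. The rate persists in Besov spaces of low integrability, down to the line of embedding into $L^2$ [7]. This paper finds the corresponding range for images with Lipschitz edges and blur, in any dimension. It also finds the exact order of the error that a dictionary of polynomial size can achieve.

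Let $\alpha\ge1$ and $r=\alpha/(d-1)$. Consider periodic images whose edges are Lipschitz graphs in $B^\alpha_{q,\infty}$, whose pieces are bounded and in $B^{rd/2}_{p,\infty}$, and whose blur is compactly supported and $C^{rd/2}$. Suppose that
$$q>\frac1{1+r}\qquad\text{and}\qquad p>\frac2{1+r}.$$
If the wavelets are smooth enough, the main theorem shows that a best *grouped bandelet basis* gives
$$\|f-f_M\|_{L^2}^2=O\big((M\log M)^{-r}\big).$$
Here $M$ counts both coefficients and geometric parameters. Up to $m$ edges may touch in any manner, where $m$ is fixed with the dictionary. More than $m$ may meet on a small set, specified in Section 2.

For the planar Hölder images of [18], up to the boundary convention, this gains a factor $\log(M)^\alpha$. The same rate now holds for edges with a dense set of corners. Section 6 proves that the rate is optimal among families of polynomially many vectors and that, for $\alpha>1$, neither inequality above can be relaxed.

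We keep the architecture of [18], with one dyadic segmentation per wavelet scale and a Lagrangian choice of basis, but replace its Alpert transform. On each cube, a quantized sharp image is convolved with a sequence of elementary kernels, and the results are orthonormalized. The unknown blur is then carried by ordinary coefficients. A second orthogonal transform merges runs of coefficients. As in [18], a parameter has $O(\log M)$ bits. The logarithmic gain comes from using those bits fully, for the geometry as well as for the coefficients.

Section 7 shows that the best basis can be found in polynomial time. The exponent is large, so this is not a practical algorithm. We also need smoother wavelets than [18], and we make no new claim about its Alpert dictionary. Section 8 deduces the compression bound $O(R^{-r})$.

## 2 Images with Besov Geometric Regularity

Throughout, $d\ge2$, $\alpha\ge1$, and
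$$n=d-1,\qquad r=\alpha/n,\qquad a=rd/2 .$$
In the plane, $r=a=\alpha$.

Fix a compactly supported orthonormal wavelet of class $C^\kappa$, where $\kappa>\alpha$ is an integer [6]. It is orthogonal to polynomials of degree less than $\kappa$, and the translates of its scaling function reproduce these polynomials. Both functions are supported in $[-K_0,K_0]$ for some integer $K_0$, and we set $K=3K_0+1$. The $L^2$-normalized tensor product scaling functions and wavelets at level $j\ge0$, that is, at scale $2^{-j}$, are written $\phi_{j\nu}$ and $\psi_{j\nu}$. The orientation index is omitted.

For $g$ defined on $\mathbb R^{d'}$, let $c_j(g)$ be its sequence of wavelet coefficients at level $j$, with the scaling coefficients included when $j=0$. Put
$$\|g\|_{B^\sigma_{p,\infty}}=\sup_{j\ge0}2^{j(\sigma+d'/2-d'/p)}\|c_j(g)\|_p .$$
For large $\kappa$ this is equivalent to the usual Besov quasi-norm [22]. Only the displayed definition is used below.

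An orthogonal matrix $O$ and a function $\gamma$ on $\mathbb R^n$ define a region
$$H(O,\gamma)=\{x\in\mathbb R^d:\ y_d<\gamma(y'),\ \text{where }(y',y_d)=Ox\}.$$

**DEFINITION 2.1** Let $0<p,q\le\infty$, $b\ge0$, $A\ge1$, and let $m\ge1$ be an integer. A *chart* is a function
$$F(x)=g_{e(x)}(x),\qquad e(x)=(1_{H_1}(x),\dots,1_{H_G}(x)),\qquad H_i=H(O_i,\gamma_i),$$
with $0\le G\le A$ and the following properties.

- Each $\gamma_i$ is supported in $[-A,A]^n$, is $A$-Lipschitz, and has $\|\gamma_i\|_{B^\alpha_{q,\infty}}\le A$. The surfaces $\partial H_i$ are the *edges*.
- Each *amplitude* $g_e$, $e\in\{0,1\}^G$, is supported in $[-A,A]^d$, with $\|g_e\|_\infty\le A$ and $\|g_e\|_{B^a_{p,\infty}}\le A$.
- For $0<\rho\le1$, the points of $[0,1]^d$ within distance $\rho$ of more than $m$ edges form a set of measure at most $A\rho^{d-b}$.

The class $\mathcal F$ consists of the images $f=\tilde f*h$ obtained as follows. The function $\tilde f$ is $\mathbb Z^d$-periodic. There are at most $A$ charts such that, on each ball of radius $1/A$ centered in $[0,1]^d$, $\tilde f$ agrees almost everywhere with one of them. The kernel is $h=s^{-d}h_0(\cdot/s)$, where $0<s\le1$, $h_0$ is supported in $[-1,1]^d$, and $\|h_0\|_{C^a}\le A$. We also allow $s=0$, for which $h$ is the Dirac mass.

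The upper bounds assume that
$$q>\frac1{1+r},\qquad p>\frac2{1+r},\qquad b<\frac d{1+r}.\tag{2.1}$$

When $G\le m$, the third property of a chart is vacuous and the edges may intersect arbitrarily.

The model of [18] falls within the case $d=2$, $p=q=\infty$, $m=1$, $b=0$, with $A$ independent of $s$. Indeed, the curves through a point, prolonged if they end there, are transversal $C^\alpha$ graphs. They cut a small disc into Lipschitz sectors, and $\tilde f$ has a $C^\alpha$ extension from each sector. Compactness gives finitely many charts. Remark A.3 treats nonperiodic images.

The class is much larger than that model. For $d=2$, take a smooth cutoff $\chi$, a dense sequence $(y_i)$ in $[0,1]$, and
$$\gamma(y)=\chi(y)\sum_i2^{-i}|y-y_i| .$$
A single corner affects $O(1)$ coefficients at level $j$, each of size $O(2^{-3j/2})$. Hence $\gamma\in B^\alpha_{1/\alpha,\infty}$, and this edge is admissible for every $\alpha$.

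Constants $C,c>0$ may depend on the wavelet and on $d,\alpha,p,q,b,m,A$. They never depend on $f$, $s$, or the threshold. Since supports are bounded, lowering $p$ or $q$ only changes $A$. In proving upper bounds we therefore assume $p\le2$, $q\le1$, and $b>0$. We set
$$\varepsilon=a+\frac d2-\frac dp>0,\qquad \mu=q(\alpha+n)-n>0 .$$

Dyadic cubes are half-open subcubes of $Q_0=[0,1)^d$. A cube $Q$ of level $k$ has side $2^{-k}$, and $Q^*=Q+2^{-k}[-K,K]^d$.

## 3 Review of Earlier Approximation Results

### 3.1 Fixed Frames

For planar $C^2$ edges, curvelet thresholding has squared error $O(\log(M)^3M^{-2})$ [2]. Shearlets give nearly optimal results in dimension three, for Hölder exponents at most two [16].

### 3.2 Adaptive Geometric Schemes

The closest work is [18], which followed the warped bandelets of Le Pennec and Mallat [17] and was applied to estimation in [10]. Its Lagrangian selection of a dyadic partition comes from Donoho's wedgelets [8].

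Surflets [3] handle one Hölder hypersurface in any dimension. Their coder attains the Kolmogorov rate for piecewise constant functions and is nearly optimal for piecewise smooth ones. Neural networks attain the optimal exponent for Hölder boundaries [20], and do so up to logarithms for several intersecting Hölder graphs [14]. Our description of the pieces by the sides of several graphs is like that of [14]. The results of [3, 14, 20] concern sharp images and do not provide orthogonal bases.

Mirebeau and Cohen [19] measure the regularity of mollified planar edges by a fractional power of their curvature. This already points to a role for low integrability along edges.

Representing an edge through the wavelet coefficients of a local model is the principle of footprints [11], wedgeprints [24], and surfprints [3]. The templates of Section 5 adapt it to an unknown blur.

### 3.3 Besov Classes and Coding

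Our counting of subdivided cubes follows Birman and Solomjak [1]. Wavelet coders without logarithmic loss on Besov balls are due to Cohen, Dahmen, Daubechies, and DeVore [4].

The code length in Section 5.1 is that of run-length coding with Elias codes [12], up to constants. Regrouping is a form of shape-gain vector quantization [13], a setting in which Householder reflections have also been used [23].

The lower bounds use hypercube and entropy arguments, as in [9, 15]. The scale $M\log M$ also occurs in Temlyakov's inequality for nonlinear Kolmogorov widths [21].

## 4 Wavelet Coefficients of Blurred Images

Fix $f\in\mathcal F$, a level $j$, and an orientation. Let $\delta=2^{-j}$. Let $w$ be the smallest power of two with $w\ge\max(\delta,s)$, and put $D=w/\delta$.

The periodic wavelet coefficients of $f$ are
$$f_j[\nu]=\delta^{d/2}(\tilde f*h_j)(\delta\nu),\qquad \delta\nu\in Q_0,\qquad h_j=h*\big(\delta^{-d}\psi(-\cdot/\delta)\big).\tag{4.1}$$
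For a cube $Q$ of side at least $\delta$, define
$$S_Qv=\big(\delta^{d/2}v(\delta\nu)\big)_{\delta\nu\in Q},\qquad f_{j,Q}=S_Q(\tilde f*h_j).$$

### 4.1 Regularity of the Effective Kernel

Let $\Pi_i$ be the orthogonal projection onto the span of $\{\phi_{i\nu}\}_\nu$.

**LEMMA 4.1** *The kernel $h_j$ is orthogonal to polynomials of degree less than $\kappa$. For $l\ge0$, both $h_j$ and $\Pi_{j+l}h_j$ have integral zero and are supported in $[-Kw,Kw]^d$. The latter is a combination of the $\phi_{j+l,\nu}$ with $|\nu|_\infty\le KD2^l$. Moreover,*
$$\|h_j\|_\infty\le CD^{-a}w^{-d},\qquad \|h_j-\Pi_{j+l}h_j\|_\infty\le CD^{-a}w^{-d}2^{-l\kappa}.\tag{4.2}$$

PROOF: The kernel inherits the vanishing moments of $\psi$ and is supported where $|x|_\infty\le(K_0+1)w$. The projection preserves integrals and enlarges this radius by at most $2K_0w$. This gives the statements preceding (4.2).

We claim that
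$$\|\partial^\beta h_j\|_\infty\le CD^{-a}w^{-d}\delta^{-|\beta|}\qquad(|\beta|\le\kappa).$$
Put the derivatives on the wavelet. If $D=1$, the claim holds because $h$ has bounded mass. If $D>1$, then $s>w/2$. We may subtract a Taylor polynomial from $h$, since $\partial^\beta\psi$ has vanishing moments. The remainder is at most $Cs^{-d-a}\delta^a$ on the support of the wavelet, which proves the claim.

Finally, locality and polynomial reproduction give
$$\|v-\Pi_iv\|_\infty\le C2^{-i\kappa}\max_{|\beta|=\kappa}\|\partial^\beta v\|_\infty ,$$
and (4.2) follows. □

### 4.2 Local Averages

If $Q$ has side at least $w$, define the seminorm
$$\|v\|_{Q,w}^2=\sum_{B\subset Q}w^{-d}\Big(\int_{B^*}|v|\Big)^2,$$
where $B$ runs over dyadic cubes of side $w$. Its square is additive over partitions of $Q$ into dyadic cubes of side at least $w$.

**LEMMA 4.2** *Let $\theta$ be supported in $[-Kw,Kw]^d$, with $|\theta|\le w^{-d}$.*

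(i) *For bounded $v$, $\ \|S_Q(v*\theta)\|_2\le\|v\|_{Q,w}\le C\|v\|_{L^2(Q^*)}$.*

(ii) *If $\int\theta=0$, then $\|S_{Q_0}(\tilde f*\theta)\|_2^2\le Cw$.*

(iii) *If $1\le u\le2$ and $W=H(O,\gamma)\,\triangle\,H(O,\bar\gamma)$, then*
$$\|1_W\|_{Q_0,w}^2\le Cw^{1-u}\|\gamma-\bar\gamma\|_{L^u}^u .$$

PROOF: (i) Each $B$ contains $D^d$ sampling points. At each of them, $|v*\theta|\le w^{-d}\int_{B^*}|v|$. The second inequality follows from Cauchy–Schwarz and the bounded overlap of the $B^*$.

(ii) For an amplitude $g$,
$$\|c_i(g)\|_2^2\le\|c_i(g)\|_\infty^{2-p}\|c_i(g)\|_p^p\le C2^{-id(2-p)/2}2^{-i\varepsilon p}=C2^{-iap}\le C2^{-i},$$
because $ap>\alpha d/(\alpha+n)\ge1$. Consequently,
$$\|g(\cdot+y)-g\|_2\le C\sum_i\min(1,2^i|y|)\,2^{-i/2}\le C|y|^{1/2}.$$
The indicator of a Lipschitz subgraph satisfies the same bound on bounded sets. Hence so does every chart $F$.

If $w\ge c$, the assertion follows from $|\tilde f|\le A$. Otherwise $\tilde f$ agrees with a chart on each $B^*$. Since $\int\theta=0$, we may subtract its mean over $B^*$ before applying (i) to $B$. The squared norm is therefore at most
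$$C\sum_F\sum_Bw^{-d}\int_{|y|\le Cw}\int_{B^*}|F(x+y)-F(x)|^2\,dx\,dy\le Cw .$$

(iii) Put $v_B=|W\cap B^*|\le Cw^d$, so that $w^{-d}v_B^2\le Cw^{-d(u-1)}v_B^u$. Tile $\mathbb R^n$ with cubes $I$ of side $w$. Group the cubes $B$ according to the tile that contains the projection $(Ox)'$ of their center $x$. For one group and a fixed dilate $I'$ of $I$,
$$\sum_Bv_B^u\le\Big(\sum_Bv_B\Big)^u\le C\Big(\int_{I'}|\gamma-\bar\gamma|\Big)^u\le Cw^{n(u-1)}\int_{I'}|\gamma-\bar\gamma|^u .$$
Summing over $I$ proves (iii). □

In particular, (4.2) and (ii) give
$$\|f_j\|_2^2\le CD^{-2a}w .\tag{4.3}$$
Part (iii), with $u>1$, shows that averaging damps edge displacements smaller than $w$. This gain will pay for the description of the kernel.

### 4.3 Polynomial Approximation of the Amplitudes

Let $E(Q)$ be the maximum, over all amplitudes $g$ of all charts, of $\inf_{\deg\pi<\kappa}\|g-\pi\|_{L^2(Q^*)}$.

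**LEMMA 4.3** *The sum of $E(Q)^p$ over the cubes of level $k$ is at most $C2^{-k\varepsilon p}$.*

PROOF: Split an amplitude into its wavelet levels $i\ge0$. For each level we bound the $\ell^p$ quasi-norm, over $Q$, of the local error.

For $i>k$, use the zero polynomial. The error is at most the $\ell^2$ norm of the coefficients whose wavelets meet $Q^*$, and hence at most their $\ell^p$ quasi-norm. Each wavelet meets $O(1)$ sets $Q^*$, so the total is at most $C2^{-i\varepsilon}$.

For $i\le k$, Taylor's formula bounds the error by $C2^{(i-k)(\kappa+d/2)}$ times the largest coefficient whose wavelet meets $Q^*$. Each wavelet meets $O(2^{(k-i)d})$ such sets, so the total is at most
$$C2^{(i-k)(\kappa+d/2-d/p)}2^{-i\varepsilon}=C2^{-k\varepsilon}2^{(i-k)(\kappa-a)} .$$
Both bounds decay geometrically away from $i=k$. Sum them with the $\min(1,p)$-triangle inequality. □

## 5 Grouped Bandelet Bases

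Fix a threshold $0<T\le1/2$ and put $\Lambda=\log_2(1/T)$. The construction depends only on $T$, $d$, $m$, and the wavelet.

### 5.1 Words and Regrouping

Let $z=(z_i)_{i\ge1}$ be a finitely supported integer sequence. Write $i_1<i_2<\cdots$ for its nonzero positions, and set $i_0=0$. The *weight* of the entry at $i_k$ is
$$\log_2\big(2|z_{i_k}|(i_k-i_{k-1})\big),$$
and $\lambda(z)$ is the sum of the weights. A *word* is a sequence with $\lambda(z)\le\Lambda$. Since
$$\sum_z8^{-\lambda(z)}=\sum_{k\ge0}\Big(\frac14\Big(\sum_{i\ge1}i^{-3}\Big)^2\Big)^k<2,$$
there are at most $2T^{-3}$ words.

For $v>0$ and $0<\eta<1$, we have $\log_2(2xy)\le C_{v,\eta}\,x^{v(1-\eta)}y^\eta$ whenever $x,y\ge1$. By Hölder's inequality, the entries with positions in a set $J\subset[1,P]$ have total weight at most
$$C_{v,\eta}\Big(\sum_{i\in J}|z_i|^v\Big)^{1-\eta}P^\eta .\tag{5.1}$$

A *regrouping* of an orthonormal basis $(v_1,\dots,v_P)$ cuts $\{1,\dots,P\}$ into intervals. To each interval $(i',i'']$ it assigns a word $z$ supported in $[1,i''-i']$. If $z=0$, the vectors of the interval are kept. Otherwise they are replaced by their images under the Householder reflection that sends $v_{i'+1}$ to $\sum_iz_iv_{i'+i}/\|z\|_2$. We use the identity if these two vectors coincide. The result is again an orthonormal basis.

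**LEMMA 5.1** *For every $z\in\mathbb Z^P$, there is a regrouping with at most $1+2\lambda(z)/\Lambda$ intervals in which $\sum_iz_iv_i$ has at most one nonzero coordinate per interval.*

PROOF: If $z=0$, use one interval. Otherwise scan the nonzero entries from the left, and take the longest initial run of total weight at most $\Lambda$. If the run is nonempty, close an interval at its last entry and use this part of $z$ as the word. If entries remain, close another interval at the next one and use the word $0$. Repeat, and finally extend the last interval to $P$.

Every round that reaches its second step consumes weight greater than $\Lambda$ and creates at most two intervals. Only the last round can stop earlier. □

### 5.2 Templates

Fix a $T^2$-net of the orthogonal group with at most $T^{-C}$ elements. Call a number *quantized* if it lies in $T^2\mathbb Z\cap[-1/T,1/T]$.

Let $Q$ have level $k$, let $O$ belong to the net, and put $I=\{(Ox)':x\in Q^*\}$. List the wavelets on $\mathbb R^n$ of levels $i\ge k$ whose supports meet $I$, by increasing level and in a fixed order within each level. A *template region* is a set $H(O,\gamma)$ with
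$$\gamma(y)=\sum_\nu a_\nu\,\phi(2^ky-\nu)+\Delta\sum_{i\ge k}\sum_\nu z_{i\nu}\,2^{in/2}\psi_{i\nu}(y).\tag{5.2}$$
Both sums involve only functions whose supports meet $I$. The $O(1)$ numbers $a_\nu$ are quantized, $\Delta$ is a power of two in $[2^{-\Lambda^2},1]$, and the listed integers $z_{i\nu}$ form a word.

A *template* on $Q$ is a function
$$\Theta(x)=1_{Q^*}(x)\,\pi_{e(x)}\big(2^k(x-x_Q)\big).$$
Here $x_Q$ is the center of $Q$, and $e(x)$ records the membership of $x$ in at most $m$ template regions. Each $\pi_e$ is a polynomial of degree less than $\kappa$ with quantized coefficients. There are at most $T^{-C}$ templates on $Q$.

### 5.3 Bandeletization

Consider one array of wavelet coefficients at a level $j\le2\Lambda$, and a cube $Q$ of side at least $2^{-j}$. Choose a template $\Theta$ and an integer $0\le i\le4\Lambda$. List the vectors
$$S_Q(\Theta*\phi_{i\nu}),\qquad|\nu|_\infty\le K2^i,\tag{5.3}$$
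by increasing $|\nu|_\infty$, followed by the Dirac vectors. Ties are broken in a fixed way. Apply Gram–Schmidt orthonormalization and skip dependent vectors. This gives the *template basis* of the coefficients in $Q$. For $\Theta=0$ it is the Dirac basis.

A *grouped bandelet basis* is specified as follows. For each orientation and each $j\le2\Lambda$, choose a dyadic partition of $Q_0$ into cubes of side at least $2^{-j}$. On each cube, choose a regrouping of a template basis. The resulting vectors are read as coordinates in the periodic wavelet basis. The constant function and the wavelets of levels $j>2\Lambda$ are kept.

These orthonormal bases of $L^2(Q_0)$ form the dictionary $\mathcal D_T$, which contains the wavelet basis. Each bandelet is a finite combination of wavelets of one level, so it is $C^\kappa$. Altogether there are at most $T^{-C}$ distinct bandelets at levels $j\le2\Lambda$.

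## 6 Best Basis Approximation

### 6.1 Lagrangian Minimization

For $\mathcal B\in\mathcal D_T$, let $M_G$ be the total number of tree nodes and regrouping intervals that specify it. A node records whether it is a leaf and, if so, the pair $(\Theta,i)$. An interval records its endpoint and its word. Each of these parameters takes $O(\Lambda)$ bits.

Put
$$f_M=\sum_{\Psi\in\mathcal B,\ |\langle f,\Psi\rangle|>T}\langle f,\Psi\rangle\Psi,$$
where $M$ is the number of terms plus $M_G$. Following [8, 18], a best basis minimizes over $\mathcal D_T$ the Lagrangian
$$\mathcal L(f,\mathcal B,T)=\|f-f_M\|_{L^2}^2+T^2M=\sum_{\Psi\in\mathcal B}\min\big(|\langle f,\Psi\rangle|^2,T^2\big)+T^2M_G .\tag{6.1}$$
Define $N$ by
$$T^2=\Lambda N^{-1-r}.\tag{6.2}$$

**THEOREM 6.1** *Let $d\ge2$ and $\alpha\ge1$, and assume (2.1). There is $\kappa_0=\kappa_0(d,\alpha,p,q,b)$ such that the following holds when $\kappa\ge\kappa_0$. For every $f\in\mathcal F$ and $0<T\le1/2$, the approximation in a best basis of $\mathcal D_T$ satisfies*
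$$\|f-f_M\|_{L^2}^2\le CN^{-r},\qquad M\le CN/\Lambda .\tag{6.3}$$
*In particular,*
$$\|f-f_M\|_{L^2}^2\le C\,(M\log M)^{-\alpha/(d-1)} .\tag{6.4}$$
*The constant is independent of $f$, of $T$, and of the blur scale $s$.*

Neither the dictionary nor the minimization uses $\alpha$, $p$, $q$, $b$, $A$, or $h$. One dictionary thus serves all classes for which $\kappa_0\le\kappa$.

PROOF: It is enough to exhibit one good basis. Appendix A proves the following.

**LEMMA 6.2** *Under the hypotheses of Theorem 6.1, some $\mathcal B\in\mathcal D_T$ satisfies $\mathcal L(f,\mathcal B,T)\le CN^{-r}$.*

A best basis obeys the same bound. Applying it to each of the two terms $\|f-f_M\|^2_{L^2}$ and $T^2M$, and using (6.2), gives (6.3). Since $M\ge2$ and $\log M\le C\Lambda$, we obtain $M\log M\le CN$. This proves (6.4). □

### 6.2 Optimality

The coefficients at level $j$ are $O(2^{-jd/2})$. The vectors retained in $f_M$ therefore belong to a set of at most $T^{-C}$ vectors that does not depend on $f$. Given a large integer $M$, choose $T$ so that $CN/\Lambda=M$ in (6.3). This yields a set of $M^{O(1)}$ vectors whose $M$-term combinations approximate all of $\mathcal F$ at the rate (6.4).

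The next theorem, proved in Appendix B, applies to any set of that size. It does not assume (2.1).

**THEOREM 6.3** *Fix $d,\alpha,p,q,b,m$ and let $A$ be sufficiently large. For each $\beta\ge1$ there is $c>0$ with the following property. For all large $M$ and every set $\Phi\subset L^2(Q_0)$ of at most $M^\beta$ vectors, some $f\in\mathcal F$ satisfies*
$$\|f-v\|_{L^2}^2\ge c\,(M\log M)^{-r}\tag{6.5}$$
*for every linear combination $v$ of $M$ elements of $\Phi$.*

*If $p\le2/(1+r)$, or if $\alpha>1$ and $q\le1/(1+r)$, the right side can be replaced by*
$$c\,M^{-r}\log M .\tag{6.6}$$

## 7 Computation of the Best Basis

The discrete bandelet vectors do not depend on $f$, and we assume that they have been tabulated. Given the wavelet coefficients of levels $j\le2\Lambda$, the minimization has three steps.

(1) *Intervals.* For every cube, template basis, interval, and word, evaluate the corresponding part of (6.1).

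(2) *Regroupings.* For every cube and template basis, find the cheapest partition into intervals. This is a shortest path problem in the acyclic graph whose arcs are the intervals. Keep the best template basis for each cube.

(3) *Segmentations.* Going up the dyadic tree, compare the cost of a cube as a leaf with $T^2$ plus the optimal costs of its children, as in [8, 18].

The Lagrangian is additive, so the result is an exact minimizer. The number of arithmetic operations is at most $T^{-C}$, where $C$ depends only on $d$, $m$, and the wavelet.

## 8 Compression in a Best Basis

Round the retained coefficients to the nearest multiple of $T$, and let $f_R$ be the reconstructed image. Encode their values, their indices, and the geometric parameters. Each item takes $O(\Lambda)$ bits, so (6.3) bounds the code length by
$$R\le CM\Lambda\le CN .$$
By orthogonality,
$$\|f-f_R\|_{L^2}^2\le\|f-f_M\|_{L^2}^2+MT^2/4\le CN^{-r}.$$
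This proves the first assertion below. The second is proved in Appendix B.

**THEOREM 8.1** *Under the hypotheses of Theorem 6.1, the compressed image satisfies*
$$\|f-f_R\|_{L^2}^2\le C\,R^{-\alpha/(d-1)} .$$
*If $A$ is sufficiently large, every code with at most $R$ bits, $R\ge1$, has squared error at least $cR^{-\alpha/(d-1)}$ on some image of $\mathcal F$.*

## Appendix A: Proof of Lemma 6.2

If $T$ is bounded below, the wavelet basis proves the lemma. We may thus assume that $T$ is small in terms of the class parameters. In particular,
$$\Lambda^2\le N\le T^{-2},\qquad N^{-r}\ge T^2 .$$
We shall use twice the elementary bound
$$\sum_{k\in\mathbb Z}\min\big(2^{kn},V^{1+v}2^{-knv}\big)\le C_vV\qquad(V,v>0).\tag{A.1}$$

If $Q^*$ lies in a ball of radius $1/A$ centered in $[0,1]^d$, fix a chart that agrees with $\tilde f$ on $Q^*$. We distinguish three kinds of cubes.

- $Q$ is *regular* if $Q^*$ meets no edge of its chart.
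- $Q$ is an *edge cube* if $Q^*$ meets between $1$ and $m$ edges of its chart.
- $Q$ is *crowded* otherwise. This includes the boundedly many cubes that have no chart.

The edges are Lipschitz graphs, so at most $C2^{kn}$ cubes of level $k$ are nonregular. By the third property of charts, at most $C2^{kb}$ are crowded.

### A.1 Quantization of an Edge

Fix a region $H(O,\gamma)$ of a chart, and an element $\bar O$ of the net with $\|O-\bar O\|\le T^2$. Let $1\le X\le T^{-2}$, and put
$$i_*=\lfloor n^{-1}\log_2X\rfloor,\qquad\Delta=2^{-\lceil i_*(\alpha+n)\rceil}.$$
For small $T$, this step is allowed in (5.2).

Write the wavelet part of $\gamma$ as $\Delta\sum x_{i\nu}2^{in/2}\psi_{i\nu}$. Round each $x_{i\nu}$ toward zero to an integer $z_{i\nu}$, keep the scaling part, and call the result $\gamma^X$. The Besov bound gives
$$Z_i:=\sum_\nu|x_{i\nu}|^q\le C\Delta^{-q}2^{-i\mu}\le CX2^{-\mu(i-i_*)} .\tag{A.2}$$
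In particular, only finitely many $z_{i\nu}$ are nonzero. For a cube $Q$, let $z^Q$ be the list of these integers associated with $Q$ and $\bar O$ in Section 5.2.

**LEMMA A.1** *If $u\ge1$ and $n(u-1)<\mu$, then*
$$\|\gamma^X\|_\infty\le C,\qquad\|\gamma-\gamma^X\|_{L^u}\le CX^{-r}.$$
*Among the cubes $Q$ of side at least $T^2$ for which $Q^*$ meets the edge, at most $CX/\Lambda$ satisfy $\lambda(z^Q)>\Lambda$.*

PROOF: Since $\gamma$ is Lipschitz, the absolute values of its wavelet terms at level $i$ sum to at most $C2^{-i}$ at every point. Rounding toward zero does not increase them, so $\gamma^X$ is bounded.

Next, $|x-z|^u\le\min(1,|x|^q)$ for each rounded coefficient. The $u$-th power of the $L^u$ error at level $i$ is thus at most
$$C\Delta^u2^{in(u-1)}\min(2^{in},Z_i)\le CX^{-ru}\,2^{(i-i_*)n(u-1)}\min\big(2^{n(i-i_*)},2^{-\mu(i-i_*)}\big).$$
This decays geometrically on both sides of $i_*$. The triangle inequality gives the $L^u$ bound.

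Now consider the cubes in the statement that have level $k$. For $i\ge k$, let $Z_i(Q)$ be the sum of $|z_{i\nu}|^q$ over the level $i$ entries of $z^Q$. Each $Q^*$ lies within $CT^2\le C2^{-k}$ of the Lipschitz graph $\partial H(\bar O,\gamma)$. The support of a wavelet of level $i$ therefore meets the projections of only $O(1)$ of these sets. Hence
$$\sum_QZ_i(Q)\le CZ_i .$$

The level $i$ entries of $z^Q$ lie among its first $C2^{(i-k)n}$ positions. By (5.1), their total weight $\lambda_i(Q)$ satisfies
$$\lambda_i(Q)\le CZ_i(Q)^{1-\eta}2^{(i-k)n\eta}.$$
Set $\Lambda_i=\frac13\Lambda(1+|i-i_*|)^{-2}$, so that $\sum_i\Lambda_i<\Lambda$. By Markov's inequality, the number of cubes of level $k$ with $\lambda_i(Q)>\Lambda_i$ is at most
$$C\min\big(2^{kn},V_i^{1+v}2^{-knv}\big),\qquad v=\frac\eta{1-\eta},\qquad V_i=\frac{Z_i^{1-\eta}2^{in\eta}}{\Lambda_i}.$$
By (A.1), the sum over $k$ is at most $CV_i$. By (A.2),
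$$V_i\le C\,\frac X\Lambda\,(1+|i-i_*|)^2\,2^{(i-i_*)(n\eta-\mu(1-\eta))}.$$
Use one fixed $\eta$ near $0$ for $i\ge i_*$, and one near $1$ for $i<i_*$. Then $\sum_iV_i\le CX/\Lambda$. A cube with $\lambda(z^Q)>\Lambda$ has $\lambda_i(Q)>\Lambda_i$ for some $i$, so the count follows. □

### A.2 Adapted Segmentation

Since $1/p+\varepsilon/d=(1+r)/2$, assumption (2.1) gives
$$\tau:=\max\Big(\frac{2b}d,\Big(\frac1p+\frac\varepsilon n\Big)^{-1}\Big)<\frac2{1+r}.$$
Fix $u\in(1,2]$ so close to $1$ that
$$n(u-1)<\mu,\qquad\zeta:=1-\tau(1+ru)/2>0 .$$
These choices depend only on $d,\alpha,p,q,b$.

**LEMMA A.2** *Let $1\le X\le T^{-2}$, and let $w\in[T^2,1]$ be a power of two. There is a dyadic partition $\mathcal S$ of $Q_0$, with sides at least $w$, such that*
$$\#\mathcal S\le C(X/\Lambda+X^{1-\zeta})\le CX .\tag{A.3}$$
*Let $\mathcal S'$ consist of its nonregular cubes of side greater than $w$. These cubes have templates $\Theta_Q$ with*
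$$\sum_{Q\in\mathcal S'}\|\tilde f-\Theta_Q\|_{Q,w}^2\le C\big(w^{1-u}X^{-ru}+T^2\#\mathcal S\big).\tag{A.4}$$

PROOF: Let $\xi^2=X^{-1-ru}$, and quantize every edge as in Section A.1. Starting from $Q_0$, split a cube of side greater than $w$ whenever one of the following holds.

(a) It is crowded and $|Q|>\xi^2$.

(b) It is an edge cube and $E(Q)>\xi$.

(c) It is an edge cube, and $\lambda(z^Q)>\Lambda$ for an edge that meets $Q^*$.

At most $C\xi^{-2b/d}$ cubes satisfy (a). By Lemma 4.3 and (A.1), the number satisfying (b) is at most
$$C\sum_k\min\big(2^{kn},\xi^{-p}2^{-k\varepsilon p}\big)\le C\xi^{-(1/p+\varepsilon/n)^{-1}} .$$
Both counts are at most $C\xi^{-\tau}=CX^{1-\zeta}$. Lemma A.1 bounds the count for (c) by $CX/\Lambda$. This proves (A.3).

For a crowded $Q\in\mathcal S'$, take $\Theta_Q=0$. Then $\|\tilde f\|_{Q,w}^2\le C|Q|\le C\xi^2$.

Now let $Q\in\mathcal S'$ be an edge cube of level $k$. At most $m$ of the indicators in its chart are nonconstant on $Q^*$. For each corresponding edge, expand $\gamma^X$ on the projection of $Q^*$ in the form (5.2). The list $z^Q$ is a word because (c) fails. The coefficients $a_\nu$ are bounded because $\gamma^X$ is bounded, and quantizing them moves the graph by at most $CT^2$. This defines a template region $H_Q$.

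Replacing $O$ by $\bar O$ changes a Lipschitz subgraph, within $Q^*$, on a set of measure $O(T^2)$. Thus, up to a set of measure $O(T^2)$, the set $(H(O,\gamma)\,\triangle\,H_Q)\cap Q^*$ is contained in
$$W_\gamma=H(\bar O,\gamma)\,\triangle\,H(\bar O,\gamma^X).$$
This last set does not depend on $Q$.

Replace each amplitude by its $L^2(Q^*)$ projection onto polynomials of degree less than $\kappa$. In the variable $2^k(x-x_Q)$ its coefficients are bounded by $C$, since the amplitude is bounded. Quantize them, which adds a uniform error $O(T^2)$. The resulting template is bounded, and Lemma 4.2(i) gives
$$\|\tilde f-\Theta_Q\|_{Q,w}^2\le C\Big(\xi^2+T^2+\sum_\gamma\|1_{W_\gamma}\|_{Q,w}^2\Big),$$
where the sum runs over the edges of all charts.

Sum over $Q$. By Lemmas 4.2(iii) and A.1, the last term contributes at most $Cw^{1-u}X^{-ru}$. Also $\xi^2\#\mathcal S\le CX^{-ru}\le Cw^{1-u}X^{-ru}$. This proves (A.4). □

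### A.3 Allocation among Scales

Write $w_j$ and $D_j$ for the quantities of Section 4, and set
$$\omega_j=N^rD_j^{-2a}w_j .$$
Then (4.3) reads
$$\|f_j\|_2^2\le CN^{-r}\omega_j .\tag{A.5}$$
From $j$ to $j+1$, either $w_j$ is halved and $D_j$ stays equal to $1$, or $w_j$ is unchanged and $D_j$ doubles. Since $2a>1$,
$$\omega_0=N^r,\qquad\omega_{j+1}\le\omega_j/2 .\tag{A.6}$$

*Levels with $\omega_j\le1$.* Keep the wavelets. By (A.5) and (A.6), their total energy is at most $CN^{-r}$. Their trivial geometric parameters and the constant function cost at most $CT^2\Lambda\le CN^{-r}$.

*Levels with $\omega_j>1$.* These have $2^{-j}>N^{-r}\ge T^2$, so the dictionary can transform them. Fix $\sigma>0$ such that
$$\sigma':=u(1-r\sigma)-1>0,$$
and let $\kappa_0$ be an integer greater than $\alpha$ and $2d/\sigma$.

Fix one such level and one orientation, and drop the subscript $j$ from $w$, $D$, and $\omega$. Choose
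$$X=ND^{-d}\omega^{-\sigma},\qquad\text{so that}\qquad X^{-r}=w\,\omega^{r\sigma-1}.\tag{A.7}$$
Since $r\sigma<1$, we have $1\le X\le N$. Lemma A.2 provides a partition $\mathcal S=\mathcal S_j$ and templates such that
$$D^{-2a}\sum_{Q\in\mathcal S'}\|\tilde f-\Theta_Q\|_{Q,w}^2\le C\big(N^{-r}\omega^{-\sigma'}+T^2\#\mathcal S\big).\tag{A.8}$$

Put $t^2=T^2/\Lambda=N^{-1-r}$. For any vectors $x$ and $y$,
$$\sum_i\min(x_i^2,T^2)\le\|x-y\|_2^2+T^2\,\#\{i:y_i\ne0\}.$$
Let $(v_i)$ be a template basis on $Q$, and let $z$ be any integer vector. By this inequality and Lemma 5.1, some regrouping makes the contribution of $Q$ to the Lagrangian at most
$$\Big\|f_{j,Q}-t\sum_iz_iv_i\Big\|_2^2+Ct^2\lambda(z)+CT^2 .\tag{A.9}$$
The last term also pays for the interior nodes, which are fewer than the leaves.

### A.4 Bounding the Cost of Nonregular Cubes

Let $l=\lceil\kappa^{-1}\log_2\omega\rceil$ and $\bar h=\Pi_{j+l}h_j$. Since $\omega\le T^{-2}$ and $\kappa\ge2$, we have $j+l\le4\Lambda$.

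On $Q\in\mathcal S'$, use the template basis of $(\Theta_Q,j+l)$. Let $U_Q$ be the span of its first
$$P=(2KD2^l+1)^d\le CD^d\omega^{d/\kappa}$$
vectors, or the whole space if there are fewer. By Lemma 4.1 and the ordering in (5.3), $U_Q$ contains $S_Q(\Theta_Q*\bar h)$. Moreover,
$$f_{j,Q}-S_Q(\Theta_Q*\bar h)=S_Q\big(\tilde f*(h_j-\bar h)\big)+S_Q\big((\tilde f-\Theta_Q)*\bar h\big).$$
By (4.2) and Lemma 4.2(ii), the first terms have total squared norm at most $CD^{-2a}\omega^{-2}w=CN^{-r}\omega^{-1}$. The second terms are controlled by (4.2), Lemma 4.2(i), and (A.8). Therefore
$$\sum_{Q\in\mathcal S'}\operatorname{dist}(f_{j,Q},U_Q)^2\le CN^{-r}(\omega^{-1}+\omega^{-\sigma'})+CT^2\#\mathcal S .\tag{A.10}$$

On a nonregular cube of side $w$, use the Dirac basis and let $U_Q$ be the whole space. Its dimension is $D^d\le P$. Summing over all nonregular cubes, and using (A.3), (A.7), and $\kappa\ge2d/\sigma$, we get
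$$\sum_Q\dim U_Q\le CPX\le CN\omega^{-\sigma/2}.\tag{A.11}$$

Project $f_{j,Q}$ onto $U_Q$, divide its coordinates by $t$, and round them toward zero. Call the resulting integer vector $z_Q$. Rounding adds a total squared error of at most
$$t^2\sum_Q\dim U_Q\le CN^{-r}\omega^{-\sigma/2}.$$
By (A.5), $\sum_Q\|z_Q\|_2^2\le CN\omega$. Apply (5.1) with $v=2$, followed by Hölder's inequality over the cubes and (A.11):
$$\sum_Q\lambda(z_Q)\le C(N\omega)^{1-\eta}\big(N\omega^{-\sigma/2}\big)^\eta\le CN\omega^{-c},$$
where $\eta$ is fixed close enough to $1$. By (A.9) and (A.10), the nonregular cubes contribute at most
$$CN^{-r}\omega^{-c}+CT^2\#\mathcal S .\tag{A.12}$$

### A.5 Bounding the Cost of Regular Cubes

If $Q$ is regular, $\tilde f$ equals a single amplitude on $Q^*$. Let $B\subset Q$ be a dyadic cube of side $w$. The vanishing moments of $h_j$, the bound (4.2), and Cauchy–Schwarz give
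$$|f_j[\nu]|\le CD^{-a-d/2}E(B)\qquad(\delta\nu\in B).$$
Each $B$ contains $D^d$ sampling points. By Lemma 4.3, the sum of $|f_j[\nu]|^p$ over all regular cubes is at most
$$CD^{d-p(a+d/2)}w^{\varepsilon p}=C2^{-j\varepsilon p}.$$
Since $\varepsilon p/d=p(1+r)/2-1$, this means that
$$Y:=\sum|f_j[\nu]/t|^p\le CN\,(N2^{-jd})^{\varepsilon p/d}.$$

Use the Dirac basis on these cubes, and round $f_j[\nu]/t$ toward zero. The squared rounding error is at most $t^2\min(2^{jd},Y)$. By (5.1) with $v=p$ and Hölder's inequality over the cubes, the sum of the lengths $\lambda$ is at most $CY^{1-\eta}2^{jd\eta}$. The first two terms of (A.9) therefore sum to at most
$$Ct^2Y^{1-\eta}2^{jd\eta}\le CN^{-r}\,(2^{jd}/N)^{\eta-(1-\eta)\varepsilon p/d}.$$
Take $\eta$ near $1$ when $2^{jd}\le N$, and near $0$ otherwise. The regular cubes then contribute at most
$$CN^{-r}\min\big(2^{jd}/N,\ N2^{-jd}\big)^c+CT^2\#\mathcal S .\tag{A.13}$$

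### A.6 Summation over Scales

The first terms of (A.12) and (A.13) sum geometrically to at most $CN^{-r}$, using (A.6) for the former. For the remaining terms, (A.3) and $X\le N\omega_j^{-\sigma}$ give
$$\sum_{\omega_j>1}\#\mathcal S_j\le C(N/\Lambda+N^{1-\zeta})\le CN/\Lambda ,$$
because $\Lambda\le C\log N$. Finally, $T^2N/\Lambda=N^{-r}$. Summing over the $2^d-1$ orientations completes the proof of Lemma 6.2. □

**Remark A.3.** Periodicity can be replaced by a condition at the boundary. Let $\tilde f$ be bounded by $A$ on $\mathbb R^d$ and described by charts as before, and let $f=(\tilde f*h)|_{Q_0}$. Suppose that, in each chart, the points of $Q_0$ within distance $\rho\le1$ of both an edge and $\partial Q_0$ have measure at most $A\rho^{d-b}$.

Use the boundary-adapted wavelets of [5] and enlarge $K$ accordingly. Also call $Q$ crowded when $Q^*$ meets both an edge and $\partial Q_0$. Edge cubes then contain only unmodified wavelets. A modified coefficient still has the form (4.1), with a kernel that depends on $\nu$ but has the same support bound, uniform bound, and vanishing moments. These properties suffice for (4.3) and for regular cubes. On crowded cubes they give directly $\|f_{j,Q}\|_2\le CD^{-a}\|\tilde f\|_{Q,w}$, which suffices for (A.10). The upper bounds therefore hold in this setting too.

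## Appendix B: Proof of the Lower Bounds

### B.1 Hypercubes

Consider the $2^J$ vertices $f_0+\sum_{i\le J}e_i\varphi_i$, where $e_i\in\{0,1\}$ and the $\varphi_i$ are orthogonal with equal norms. Let $\rho^2=\sum_i\|\varphi_i\|^2$.

Two vertices in a ball of radius $\rho/8$ differ in at most $J/16$ coordinates. Such a ball therefore contains at most
$$\sum_{i\le J/16}\binom Ji\le2^{J/2}\tag{B.1}$$
vertices.

Let $V$ be a subspace of dimension at most $M$. The projections of the vertices onto $V$ lie in a ball of radius $\rho$, which can be covered by $33^M$ balls of radius $\rho/16$. By (B.1), at most $33^M2^{J/2}$ vertices lie within $\rho/16$ of $V$.

There are at most $M^{\beta M}$ subspaces spanned by $M$ elements of $\Phi$. Consequently, if
$$J>2M\log_2(33M^\beta),\tag{B.2}$$
then some vertex has squared distance at least $\rho^2/256$ from all of them.

### B.2 Embedding Hypercubes in the Class

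Let $d'$ be $n$ or $d$, and let $P$ be a large integer. Let $j_1$ be the least integer with $2^{j_1d'}\ge C_1P$, for a large constant $C_1$. At each level $j\ge j_1$, choose $P$ wavelets on $\mathbb R^{d'}$ of one orientation, so that all their supports are disjoint and lie in $[\frac14,\frac34]^{d'}$. To do so, place those of level $j_1+i$ in a cube of side $2^{-i-3}$, with these cubes disjoint. All images below have $s=0$ and a single chart.

*Edges.* Take $d'=n$. Fix a smooth compactly supported $\gamma_0$ equal to $1/2$ on $[0,1]^n$. Fix a smooth $\chi$ supported in $[\frac18,\frac78]^d$ and equal to $1$ on $[\frac14,\frac34]^d$. Periodize $\chi\,1_{\{x_d<\gamma(x')\}}$, where
$$\gamma=\gamma_0+P^{-1-r}\sum e_{j\nu}\,2^{jn/2}\psi_{j\nu},\qquad e_{j\nu}\in\{0,1\}.$$
Use only levels with $2^{(j-j_1)d}\le P^{(\alpha-1)/n}$. On these levels $P^{-1-r}2^{jd}\le C$. The graphs are thus uniformly Lipschitz, and $|\gamma-\gamma_0|\le1/4$ for large $P$.

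The supports are disjoint, so the images form a hypercube with $\|\varphi_i\|^2=\|\psi\|_{L^1}P^{-1-r}$. Level $j$ of the perturbation has Besov quasi-norm at most
$$(2^{jn}/P)^{1+r-1/q}.\tag{B.3}$$

If only the level $j_1$ is used, (B.3) is bounded for every $q$. For large $A$, the class $\mathcal F$ then contains a hypercube with
$$J=P,\qquad\rho^2\ge cP^{-r}.\tag{B.4}$$
If $q\le1/(1+r)$, then (B.3) is at most $1$ at every level. When $\alpha>1$, at least $c\log P$ levels are available, and we obtain a hypercube with
$$J\ge cP\log P,\qquad\rho^2\ge cP^{-r}\log P .\tag{B.5}$$

*Amplitudes.* Take $d'=d$ and periodize
$$P^{-(1+r)/2}\sum e_{j\nu}\psi_{j\nu},$$
using the levels with $2^{(j-j_1)d}\le P^r$. These functions are uniformly bounded. Level $j$ has Besov quasi-norm at most $(2^{jd}/P)^{(1+r)/2-1/p}$, which is at most $1$ when $p\le2/(1+r)$. This again gives a hypercube satisfying (B.5).

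In (B.4), take $P=\lceil CM\log M\rceil$ with $C$ large enough for (B.2). This proves (6.5). In (B.5), take $P=\lceil CM\rceil$ with $C$ large enough for (B.2). This proves (6.6) and completes the proof of Theorem 6.3.

A code with at most $R$ bits has fewer than $2^{R+1}$ outputs. In (B.4), take $P=\lceil CR\rceil>2R+2$. By (B.1), some vertex is at distance at least $\rho/8$ from every output. This proves the lower bound in Theorem 8.1. □

## Bibliography

[1] Birman, M. Sh.; Solomjak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** (1967), 331–355.

[2] Candès, E. J.; Donoho, D. L. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57** (2004), 219–266.

[3] Chandrasekaran, V.; Wakin, M. B.; Baron, D.; Baraniuk, R. G. Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inform. Theory* **55** (2009), 374–400.

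[4] Cohen, A.; Dahmen, W.; Daubechies, I.; DeVore, R. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11** (2001), 192–226.

[5] Cohen, A.; Daubechies, I.; Vial, P. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** (1993), 54–81.

[6] Daubechies, I. *Ten lectures on wavelets*. SIAM, Philadelphia, 1992.

[7] DeVore, R. A.; Jawerth, B.; Popov, V. Compression of wavelet decompositions. *Amer. J. Math.* **114** (1992), 737–785.

[8] Donoho, D. L. Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27** (1999), 859–897.

[9] Donoho, D. L. Sparse components of images and optimal atomic decompositions. *Constr. Approx.* **17** (2001), 353–382.

[10] Dossal, C.; Le Pennec, E.; Mallat, S. Bandlet image estimation with model selection. arXiv:0809.3092.

[11] Dragotti, P. L.; Vetterli, M. Wavelet footprints: theory, algorithms, and applications. *IEEE Trans. Signal Process.* **51** (2003), 1306–1323.

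[12] Elias, P. Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory* **21** (1975), 194–203.

[13] Gersho, A.; Gray, R. M. *Vector quantization and signal compression*. Kluwer, Boston, 1992.

[14] Imaizumi, M.; Fukumizu, K. Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *J. Mach. Learn. Res.* **23** (2022). arXiv:2011.02256.

[15] Kashin, B. S.; Temlyakov, V. N. On best $m$-term approximations and the entropy of sets in the space $L^1$. *Math. Notes* **56** (1994), 1137–1157.

[16] Kutyniok, G.; Lemvig, J.; Lim, W.-Q. Optimally sparse approximations of 3D functions by compactly supported shearlet frames. *SIAM J. Math. Anal.* **44** (2012), 2962–3017.

[17] Le Pennec, E.; Mallat, S. Bandelet image approximation and compression. *Multiscale Model. Simul.* **4** (2005), 992–1039.

[18] Mallat, S.; Peyré, G. Orthogonal bandelet bases for geometric images approximation. *Comm. Pure Appl. Math.* **61** (2008), 1173–1212.

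[19] Mirebeau, J.-M.; Cohen, A. Anisotropic smoothness classes: from finite element approximation to image models. *J. Math. Imaging Vision* **38** (2010), 52–69.

[20] Petersen, P.; Voigtlaender, F. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* **108** (2018), 296–330.

[21] Temlyakov, V. N. Nonlinear Kolmogorov widths. *Math. Notes* **63** (1998), 785–795.

[22] Triebel, H. *Function spaces and wavelets on domains*. European Mathematical Society, Zürich, 2008.

[23] Valin, J.-M.; Terriberry, T. B. Perceptual vector quantization for video coding. *Proc. SPIE* **9410** (2015).

[24] Wakin, M. B.; Romberg, J. K.; Choi, H.; Baraniuk, R. G. Wavelet-domain approximation and compression of piecewise smooth images. *IEEE Trans. Image Process.* **15** (2006), 1071–1087.
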